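# Limits of Feedback Linearization for a Tethered Quadrotor UAV with Distributed Tether Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of the dynamics of a tethered quadrotor can be linearized by dynamic feedback. The tether is a spatial chain of $n$ rigid links. When its mass is lumped at the joints, the system is known to be differentially flat for every $n$. We show that if every link carries some mass in its interior, however little, the system is flat if and only if $n\le 2$. For $n\ge3$, the least number of internal states, over all outputs and regular dynamic compensators, lies between $\max\{1,(n-8)/6\}$ and $4(n-2)$. The lower bound holds on every open set, and it follows from a quantitative extension of the ruled manifold criterion. A lower bound linear in $n$ is also proved for payloads and hoses carried on such cables without closed kinematic loops.

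## I. Introduction

A tether supplies power and data to a quadrotor unmanned aerial vehicle (UAV), but it adds many unactuated degrees of freedom. A standard way to handle them is differential flatness. A system is flat if its state and input are functions of a few freely assignable outputs and their derivatives [1]. Trajectories can then be planned without integration, and dynamic feedback makes the tracking error dynamics exactly linear. The *defect* measures the distance from flatness: it is the least number of states that must still be found by integration.

Flatness has been established for a single taut link [2], for towed cables [3], and for quadrotors with flexible cables, hoses and tethers of arbitrarily many segments [4]–[6]. However, the finite-dimensional flexible models in these works place all of the mass at the joints.

Lee [7] introduced a global model of a tethered quadrotor in which the mass is distributed along each link. For one link, he controls the direction and the tension by inverting the dynamics. For several links, he linearizes only the response of the quadrotor position, which leaves $4n-6$ internal states, and he stabilizes these by a local linear controller. The lumped-mass results suggest that a better output might remove the internal states altogether.

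This paper shows that such an output exists for two links and for no longer tether. Moreover, a fixed fraction of the states remains internal under every choice of output and compensator.

The difficulty is that an output may involve any number of input derivatives, and a compensator may have any dimension. The largest linearizable subsystem is known for static feedback [8], and dynamic feedback does not enlarge the class of linearizable single-input systems [9]. For several inputs, the main obstruction is the ruled manifold criterion of Sluis [10] and Rouchon [11], extended by Pomet [12]. It is used in [1] to show that a planar double pendulum with a moving support is not flat, which is the closest earlier result known to us. That criterion shows only that the defect is nonzero. We follow its idea of varying the highest output derivative, and obtain a condition that counts internal states.

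In short, the contributions are (i) a flat output for two links with distributed mass, (ii) a necessary condition for a system with commuting input vector fields to have defect $d$, and (iii) a proof that the defect of the tethered quadrotor grows linearly with $n$ when every link has interior mass. The order of growth is determined, but the exact defect for $n\ge 3$ is not.

## II. Dynamics of a Tether with Distributed Mass

We use the model of [7] with an arbitrary mass distribution on each link. The $i$-th link has length $l_i>0$ and direction $q_i\in\mathsf S^2$. It connects $x_{i-1}$ to $x_i=x_{i-1}+l_iq_i$ by ball joints, and $x_0=0$. Gravity is $ge_3$ with $g>0$. Write $P_i=I-q_iq_i^T$.

The quadrotor has mass $m$, inertia $J$ and attitude $R\in\mathsf{SO}(3)$, and its mass center is $x_n$. Its attitude and thrust satisfy
$$\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,\qquad u=-fRe_3 .$$
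The *full dynamic model* has the input $(f,M)$. The *simplified dynamic model* omits the attitude and has the input $u\in\mathbb R^3$. Its state has dimension $4n$.

Let the finite measure $\rho_i$ on $[0,1]$ describe the mass at the points $x_{i-1}+\zeta l_iq_i$. Define
$$m_i^-=\int(1-\zeta)\,d\rho_i,\qquad m_i^+=\int\zeta\,d\rho_i,\qquad \kappa_i=l_i\int\zeta(1-\zeta)\,d\rho_i .$$

**Assumption 1.** Every link has mass in its interior, i.e., $\kappa_i>0$.

The uniform links of [7], with masses $m_i$, have $\kappa_i=m_il_i/6$.

### A. Euler–Lagrange equations

The kinetic energy $\mathcal T_i\geq0$ of the $i$-th link satisfies
$$2\mathcal T_i=\int\|(1-\zeta)\dot x_{i-1}+\zeta\dot x_i\|^2d\rho_i=m_i^-\|\dot x_{i-1}\|^2+m_i^+\|\dot x_i\|^2-\kappa_il_i\|\dot q_i\|^2. \tag{1}$$
This is the classical replacement of a rod by two end masses and an inertia correction. The potential energy is that of the end masses.

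Let $\mu_i=m_i^++m_{i+1}^-$ for $i<n$, and $\mu_n=m_n^++m$. Let $T_i$ be the multiplier for the length of the $i$-th link. The Euler–Lagrange equations in the variables $x_i$ are
$$N_i=T_iq_i-\kappa_i\ddot q_i, \tag{2}$$
$$\mu_i(\ddot x_i-ge_3)=N_{i+1}-N_i, \tag{3}$$
where (2) defines the force $N_i$, and $N_{n+1}=u$.

The kinetic energy is positive-definite, since $\mathcal T_i=0$ and $\dot x_{i-1}=0$ imply $\dot x_i=0$. Thus $\ddot x_i,T_i,N_i$ are smooth functions of the state and $u$. Each is the sum of a gravity term, a term quadratic in the velocities, and a term linear in $u$, with coefficients depending on the configuration.

Equation (2) is equivalent to
$$\ddot q_i=-\frac{1}{\kappa_i}P_iN_i-\|\dot q_i\|^2q_i,\qquad T_i=N_i\cdot q_i-\kappa_i\|\dot q_i\|^2. \tag{4}$$
The tether is therefore a cascade. Each link is a spherical pendulum driven by $N_i$, and it produces $N_{i+1}$ through (3). In the lumped model $\kappa_i=0$, so $q_i=N_i/\|N_i\|$ under positive tension. No integration is then needed, and $N_1$ is a flat output [5, Corollary 2].

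## III. Feedback Linearization of Two Links

### A. Problem Formulation

Consider a smooth control system
$$\dot X=F_0(X)+\sum_{a\ge1}u_aF_a(X)=F_0(X)+F(X)u. \tag{5}$$
The *$k$-jet* of a trajectory is the value of $(X,u,\dot u,\dots,u^{(k)})$ at $t=0$.

A *parametrization with $d$ internal states* consists of smooth maps, defined on an open set,
$$\dot\eta=\varphi(\eta,z,\dots,z^{(r)}),\qquad X=\psi(\eta,z,\dots,z^{(r)}),\qquad u=\alpha(\eta,z,\dots,z^{(r)}), \tag{6}$$
with $\eta\in\mathbb R^d$, such that

- (a) every smooth solution $(\eta,z)$ of the first equation yields a trajectory of (5);
- (b) for every $k$, the $k$-jets of these trajectories contain a nonempty open set.

The order $r$ and the number of components of $z$ are arbitrary. The parametrization is *endogenous* if $z$ has as many components as $u$, and $(\eta,z)$ is a smooth function of $X$, $u$ and finitely many derivatives of $u$.

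The *defect* is the least $d$ among endogenous parametrizations, and the system is *flat* if the defect is zero. These are smooth, local versions of the definitions in [1]. Since the open set is arbitrary, a lower bound on $d$ applies in every operating region.

Our lower bounds hold for all parametrizations, endogenous or not. In particular, suppose that a dynamic compensator brings the closed loop into chains of integrators and $d$ further states. If it is regular in the sense of (b), it defines a parametrization with $d$ internal states.

### B. Simplified Dynamic Model

Let $a=\mu_1l_1-\kappa_1$, which is positive by Assumption 1. For $n\ge2$, define
$$z=aq_1+\kappa_2q_2 . \tag{7}$$

**Proposition 1.** *Consider the simplified dynamic model with Assumption 1. For $n=1$, it is flat with the output $(q_1,T_1)$. For $n\ge2$, the output (7) defines an endogenous parametrization with $4(n-2)$ internal states near any point where*
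$$q_1\times q_2\neq0,\qquad z\times(\ddot z-\mu_1ge_3)\ne0 . \tag{8}$$
*These conditions hold at every equilibrium with non-vertical thrust and positive tensions.*

*Proof.* See Appendix A. ∎

The case $n=1$ is the structure used in [2], [7]. For $n=2$, the system is underactuated by one, and (7) is a configuration flat output of the kind studied in [13].

### C. Full Dynamic Model

Where $u\neq0$, the thrust and a yaw angle locally determine $f$ and $R$, and hence $\Omega$ and $M$. Proposition 1 therefore holds for the full model where $u\ne0$, with the yaw angle as a fourth output.

Conversely, a parametrization of the full model yields one of the simplified model with the same $d$, by setting $u=-fRe_3$. Property (a) is immediate. For (b), a $k$-jet of the full model is equivalent to the state of the links, the derivatives of $f$ up to order $k$, and those of $R$ up to order $k+2$. The map $(f,R)\mapsto-fRe_3$ is a submersion where $f\neq0$, so the induced map on jets is open there. It thus suffices to prove lower bounds for the simplified model.

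## IV. Limits of Feedback Linearization for Flexible Tether

### A. Necessary Condition

A signal is *impulsive* if it is a finite sum $h=\sum_jh_j\delta^{(j)}$, where $\delta$ is the Dirac distribution at $t=0$. Its *order* is the largest $j$ with $h_j\ne0$, and the zero signal has order $-\infty$. Multiplying a signal of order $e$ by a smooth function involves only the derivatives of that function at $0$ up to order $e$.

Define
$$\mathcal A=\frac{\partial(F_0+Fu)}{\partial X},\qquad Q(c)=\frac12\sum_{a,b\ge1}c_ac_b\,[F_a,[F_0,F_b]].$$
For a mechanical system, these brackets are the symmetric products of [14]. The vector $Q(c)$ gives the direction of the average force caused by fast vibration of the input along $c$.

**Proposition 2.** *Suppose that the input vector fields of (5) commute, and that (5) has a parametrization with $d<\dim X$ internal states. Then there is a nonempty open set of $d$-jets, each of which is the jet of a trajectory with the following property. There exist*

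- *a smooth curve $c(t)$ with $Fc\ne0$ at $t=0$,*
- *a nonzero scalar impulsive signal $s$ of order at most $d$, and*
- *an impulsive input $v$ of order at most $d+1$,*

*such that, along this trajectory, the equation*
$$\dot\chi=\mathcal A\chi+Fv+Q(c)s \tag{9}$$
*has an impulsive solution $\chi$.*

*Proof.* See Appendix B. ∎

In other words, the actual inputs must be able to cancel some impulsive vibrational force instantly, using derivatives of order at most $d+1$. The condition involves neither the order $r$ nor the dimension of a compensator. For $d=0$, it plays the role of the ruled manifold criterion.

### B. Defect of the Tethered Quadrotor

The following is the main result.

**Proposition 3.** *Consider the simplified or the full dynamic model, with any lengths and mass distributions satisfying Assumption 1. The system is flat if and only if $n\le2$. For $n\ge3$,*
$$\max\Big\{1,\ \frac{n-8}{6}\Big\}\ \le\ \mathrm{defect}\ \le\ 4(n-2). \tag{10}$$
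*The lower bound holds for the number of internal states of every parametrization.*

*Proof.* See Appendices C and D. ∎

The proof follows an impulsive solution of (9) up the cascade. At the ground, it is described by $6d+8$ numbers. It can pass a link without leaving residual motion only if the state of that link is a critical point of a nonconstant polynomial. Each link thus imposes a new algebraic condition, which forces $n\le6d+8$.

### C. Other Cable-Connected Systems

The same argument applies to quadrotors carrying a point mass, a rigid body or a hose, as in [4], [5], [15], when the cable mass is distributed. By a *cable* we mean $n$ consecutive links that satisfy Assumption 1, with nothing attached to them except at the two ends of the cable.

**Proposition 4.** *Consider point masses, links and rigid bodies joined by ideal ball joints without closed loops, where the ground counts as a body. Suppose that gravity is uniform, that the kinetic energy is positive-definite, and that the only actuators are quadrotors, each attached at its mass center to an end of a cable of $n$ links. Then every parametrization has at least $(n-12)/18$ internal states.*

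*Proof.* See Appendix E. ∎

### D. Example

For identical uniform links, the output (7) is proportional to $5q_1+q_2$. The five-link tether simulated in [7] is not flat, and its defect is at most $12$. With $n=200$, the defect lies between $32$ and $792$. Moving the same mass to the joints reduces the defect to zero in both cases.

In short, exact flatness of these cable models depends on lumping the mass. The result does not exclude stabilization or tracking with internal dynamics, nor the use of a lumped model as an approximation. Closing the gap between the constants $1/6$ and $4$ in (10) remains open.

## Appendix

### A. Proof of Proposition 1

For $n=1$, any $(q_1(t),T_1(t))$ determines $N_1$ by (2) and $u$ by (3).

For $n\geq 2$, substituting (2) into (3) with $i=1$ gives
$$\ddot z-\mu_1ge_3=T_2q_2-T_1q_1 . \tag{11}$$
Under (8), the vectors $z$ and $\ddot z-\mu_1ge_3$ span the plane of $q_1,q_2$. In this plane, (7) describes a nondegenerate triangle with sides $a$, $\kappa_2$ and $\|z\|$. It has two solutions $(q_1,q_2)$, which are mirror images, and each is smooth in $(z,\ddot z)$. Select the branch through the given point.

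For any nearby curve $z(t)$, this determines $q_1,q_2$. Then (11) determines $T_1,T_2$, and (2), (3) determine $N_1,N_2,N_3$. Let $\eta$ consist of local coordinates for $(q_i,\dot q_i)$, $3\le i\le n$. Equations (4) and (3) successively give $\dot\eta$ and $u=N_{n+1}$ as smooth functions of $(\eta,z,\dots,z^{(4)})$.

All equations of motion hold by construction, and every trajectory near the given point is recovered from its own $(\eta,z)$. Hence this is an endogenous parametrization.

At an equilibrium with non-vertical thrust, all $N_i$ have the same nonzero horizontal component, and $N_2=N_1-\mu_1ge_3$. With positive tensions, $q_i=N_i/\|N_i\|$. Thus $q_1,q_2$ are independent and $z$ is not vertical, which gives (8).

### B. Proof of Proposition 2

By (b) and Sard's theorem, the map from $(\eta,z,\dots,z^{(r+d)})$ to the $d$-jet is a submersion on a nonempty open set $U$. Shrink $U$ so that $\psi(U)$ lies in one chart. Every function below depends on finitely many of $\eta,z,\dot z,\dots$, and further derivatives of $z$ are appended to $U$ as free coordinates when needed. Every point of $U$ is attained at $t=0$ by a solution of (6).

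Define
$$D=\varphi\cdot\partial_\eta+\sum_{j\ge0}z^{(j+1)}\cdot\partial_{z^{(j)}},\qquad \mathcal L=D-\mathcal A .$$
Property (a) gives $D\psi=F_0(\psi)+F(\psi)\alpha$. Applying any vector field $Y$ to this identity,
$$[Y,D]\psi=F\,(Y\alpha)-\mathcal L(Y\psi). \tag{12}$$

Let $\mathcal V$ be the set of linear combinations, with smooth coefficients, of the $d$ columns of $\partial\psi/\partial\eta$. Define $\mathcal G_j$ in the same way from the vectors $\mathcal L^kF_a$, where $0\le k\le j$ and $a\geq1$.

Call $Y$ *internal* if it has only $\eta$-components. Then $Y\psi\in\mathcal V$, and $[Y,D]$ is internal as well. From (12) and the product rule,
$$\mathcal L\mathcal V\subset\mathcal V+\mathcal G_0,\qquad \mathcal L\mathcal G_j\subset\mathcal G_{j+1}. \tag{13}$$

For a component $z_\ell$ of $z$, set $Y_0=\partial/\partial z_\ell^{(r+1)}$ and $Y_{k+1}=[Y_k,D]$. By induction, $Y_k$ is $\partial/\partial z_\ell^{(r+1-k)}$ plus an internal field for $k\le r+1$, and $Y_{r+2}$ is internal. Their $z$-components are constant, so $[Y_k,Y_{k+1}]$ is internal.

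If $Y_k\psi$ vanished on $U$ for all $\ell$ and all $k\le r+1$, every partial derivative of $\psi$ would lie in $\mathcal V$. Then $\psi$ would have rank at most $d<\dim X$, contrary to the choice of $U$. Since $Y_0\psi=0$, there are $\ell$ and $1\le k\le r+1$ with $Y_{k-1}\psi\equiv0$ and $Y_k\psi\not\equiv0$.

Put $c=Y_{k-1}\alpha$. Since the input fields commute, $\mathcal LF_b=[F_0,F_b]$. Using (12) twice,
$$Y_k\psi=\sum_ac_aF_a,\qquad Y_{k+1}\psi=\sum_b\tilde c_bF_b-\sum_bc_b[F_0,F_b],$$
where $\tilde c=Y_k\alpha-Dc$ and all vector fields are evaluated at $\psi$.

Now compute $Y_k(Y_{k+1}\psi)-Y_{k+1}(Y_k\psi)$. The terms in which $c$ or $\tilde c$ is differentiated lie in $\mathcal G_1$. The remaining terms are
$$\sum_{a,b}c_a\tilde c_b[F_a,F_b]-\sum_{a,b}c_ac_b[F_a,[F_0,F_b]]=-2Q(c).$$
The whole expression equals $[Y_k,Y_{k+1}]\psi\in\mathcal V$. Hence $Q(c)\in\mathcal V+\mathcal G_1$, and (13) gives
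$$\mathcal L^jQ(c)\in\mathcal V+\mathcal G_{d+1},\qquad 0\le j\le d .$$
These are $d+1$ vectors, while $\mathcal V$ has $d$ generators. So at each point of $U$ there are numbers $s_j$, not all zero, and vectors $v_j$ with
$$\sum_{j=0}^{d}(-1)^js_j\,\mathcal L^jQ(c)+\sum_{j=0}^{d+1}(-1)^j(\mathcal L^jF)v_j=0 . \tag{14}$$

Restrict to the nonempty open subset of $U$ where $Fc\neq0$. Its image among the $d$-jets is open. Take a solution of (6) through any of its points. Along it, $\mathcal L=d/dt-\mathcal A(t)$, and for every smooth $w(t)$,
$$w\,\delta^{(j+1)}=\mathcal L(w\,\delta^{(j)})-(\mathcal Lw)\,\delta^{(j)}.$$
Thus $w\delta^{(j)}$ and $(-1)^j(\mathcal L^jw)(0)\,\delta$ differ by $\mathcal L$ applied to an impulsive signal. Set $s=\sum s_j\delta^{(j)}$ and $v=\sum v_j\delta^{(j)}$. Then (14) yields $Q(c)s+Fv=\mathcal L\chi$ for an impulsive $\chi$, which is (9).

### C. Linearization

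Here we write (9) link by link for the simplified model. The input vector fields act only on the velocities and depend only on the configuration, so they commute. We allow $x_0$ to move, as this is needed in Appendix E. The three lemmas use (3) only for $i<n$.

*1) Response to the input.* Let $V_i,\nu_i,\sigma_i,b_i$ be the derivatives of $\ddot x_i,\ddot q_i,T_i,N_i$ with respect to the input in the direction $c$. From (2) and (3),
$$b_i=\sigma_iq_i-\kappa_i\nu_i,\qquad V_i=V_{i-1}+l_i\nu_i,\qquad b_{i+1}=b_i+\mu_iV_i . \tag{15}$$
Since $\nu_i\cdot q_i=0$,
$$\sigma_i=b_i\cdot q_i,\qquad \nu_i=-P_ib_i/\kappa_i . \tag{16}$$

**Lemma 1.** *Suppose $(V_0,b_1)\ne0$. Then at most one of $b_1,\dots,b_n$ vanishes. If $V_0=0$, none of them vanishes.*

*Proof.* The map $(V_{i-1},b_i)\mapsto(V_i,b_{i+1})$ is a composition of two linear shears, so it is invertible. Hence $(V_{j-1},b_j)\neq0$ for every $j$.

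By (15),
$$V_k\cdot b_{k+1}-V_{k-1}\cdot b_k=\mu_k\|V_k\|^2-\kappa_kl_k\|\nu_k\|^2 .$$
Sum this over $i\le k<j\le n$, and evaluate (1) at the velocities $V_k$, to obtain
$$V_{j-1}\cdot b_j-V_{i-1}\cdot b_i=\sum_{k=i}^{j-1}2\mathcal T_k-m_i^-\|V_{i-1}\|^2+m_j^-\|V_{j-1}\|^2 .$$
If $b_i=0$, then $\nu_i=0$, so $2\mathcal T_i\ge m_i^-\|V_{i-1}\|^2$. The same inequality holds if $V_{i-1}=0$. In either case, $V_{j-1}\cdot b_j\ge m_j^-\|V_{j-1}\|^2$ for all $j>i$. As $m_j^->0$, the equality $b_j=0$ would force $V_{j-1}=0$, which is impossible. Both claims follow. ∎

*2) Equation (9) for the links.* For fixed $c$, the $V_i$ are components of a vector field $V$ on the configuration manifold. In position–velocity coordinates, $Fc=(0,V)$. Let $\Gamma$ be the part of the acceleration that is quadratic in the velocity, and let a prime denote the derivative along $V$. Computing the two brackets gives
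$$Q(c)=(0,W),\qquad W=V'-\Gamma(V).$$
This is a difference of two accelerations at the same velocity, so it is a tangent vector. Its component at $x_i$ is $W_i=V_i'-\Gamma_i(V)$, where $\Gamma_i$ is the quadratic part of $\ddot x_i$.

Differentiate (15) along $V$, using $q_i'=\nu_i$. Subtract the quadratic parts of (2) and (3), evaluated at the velocity $V$. For some scalars $\lambda_i$, this gives
$$\mu_iW_i=E_{i+1}-E_i,\qquad E_i=\lambda_iq_i+\sigma_i\nu_i-\frac{\kappa_i}{l_i}(W_i-W_{i-1}). \tag{17}$$

Let $y_i,\xi_i$ be the variations of $x_i,q_i$ corresponding to the solution $\chi$ of (9). Then $\ddot y_i$ is the linearized acceleration plus $sW_i$. Adding $s$ times (17) to the linearization of (2) and (3), we obtain impulsive signals $h_i,\theta_i$ with
$$h_i=\theta_iq_i+T_i\xi_i-\kappa_i\ddot\xi_i+s\,\sigma_i\nu_i,\qquad q_i\cdot\xi_i=0, \tag{18}$$
$$y_i=y_{i-1}+l_i\xi_i,\qquad h_{i+1}=h_i+\mu_i\ddot y_i . \tag{19}$$

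Comparing highest orders in (9) shows that $\chi$ has order at most $d$. Its velocity part is the derivative of its position part. Thus $y_i,\xi_i$ have order at most $d-1$. The signal $h_i$ is the linearization of $N_i$ plus $sE_i$, so it has order at most $d+1$.

*3) A single link.* Drop the index $i$, and fix the signals $N,b,h,s$. Let $q(t;p,w)$ solve (4) from the initial state $(p,w)\in\mathsf{TS}^2$. Define
$$\Psi(p,w)=\langle h,\,q(\cdot\,;p,w)\rangle+\frac1{2\kappa}\big\langle s,\,(b\cdot q(\cdot\,;p,w))^2\big\rangle ,$$
where $\langle\cdot,\cdot\rangle$ pairs a distribution with a smooth function.

**Lemma 2.** *If (18) has an impulsive solution $(\xi,\theta)$ along $q(\cdot\,;p,w)$, then that solution is unique, and $(p,w)$ is a critical point of $\Psi$. If $s\ne0$ and $b(0)\ne0$, then $\Psi$ is not constant.*

*Proof.* The difference of two solutions satisfies $q\cdot\xi=0$ and $P(\kappa\ddot\xi-T\xi)=0$. Suppose that this difference has leading term $\xi_e\delta^{(e)}$ with $\xi_e\neq0$. The first equation gives $q(0)\cdot\xi_e=0$. The coefficient of $\delta^{(e+2)}$ in the second gives $P(0)\xi_e=0$. These are contradictory, so the solution is unique.

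Let $\tilde\xi(t)$ be the variation of $q$ caused by any variation of $(p,w)$. It is perpendicular to $q$. By (2) with $N$ fixed, $T\tilde\xi-\kappa\ddot{\tilde\xi}$ is parallel to $q$. Pairing (18) with $\tilde\xi$ and using (16),
$$\langle h,\tilde\xi\rangle+\frac1\kappa\langle s,(b\cdot q)(b\cdot\tilde\xi)\rangle=\langle\xi,\,T\tilde\xi-\kappa\ddot{\tilde\xi}\rangle=0 .$$
The left side is the variation of $\Psi$, so $(p,w)$ is critical.

For the last claim, let $e$ be the larger of the orders of $h$ and $s$, and let $h_e,s_e$ be their coefficients of $\delta^{(e)}$. Set
$$H(q)=h_e\cdot q+\frac{s_e}{2\kappa}(b(0)\cdot q)^2 .$$
If $H$ were constant on $\mathsf S^2$, its odd and even parts would give $h_e=0$ and $s_e=0$. Hence $H$ is not constant. If $e=0$, then $\Psi(p,w)=H(p)$, and the claim follows.

Let $e\ge1$ and $\|w\|=1$. The curve $q(t/\lambda;p,\lambda w)$ solves (4) with the force $\lambda^{-2}N(t/\lambda)$. As $\lambda\to\infty$, it converges locally with all derivatives to $\gamma(t)=p\cos t+w\sin t$. Therefore
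$$\lambda^{-e}\Psi(p,\lambda w)\to(-1)^e(H\circ\gamma)^{(e)}(0).$$
If $\Psi$ were constant, this limit would vanish for every such $(p,w)$. Then $(H\circ\gamma)^{(e)}\equiv0$ on every great circle. By periodicity, $H$ would be constant on every great circle, and hence on $\mathsf S^2$. This is a contradiction. ∎

*4) The cascade.* Let $K_0\subset\mathbb R$ be a field containing $g$, all $l_i,\kappa_i$, the $\mu_i$ with $i<n$, and the following *entrance data*:

- the derivatives at $t=0$ of $\ddot x_0$ and $N_1$, of orders $0,\dots,d-1$;
- the derivatives at $t=0$ of $V_0$ and $b_1$, of orders $0,\dots,d$;
- the coefficients of $y_0$, $h_1$ and $s$.

Let $K_i$ be generated over $K_{i-1}$ by the components of $q_i(0),\dot q_i(0)$. Equivalently, it is generated by their four stereographic coordinates. Thus the transcendence degree $\operatorname{trdeg}(K_i/K_{i-1})$ is at most $4$.

**Lemma 3.** *If $b_i(0)\ne0$, then $\operatorname{trdeg}(K_i/K_{i-1})\le3$.*

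*Proof.* We first show by induction that $K_{i-1}$ contains the corresponding data of $\ddot x_{i-1},N_i,V_{i-1},b_i,y_{i-1},h_i$. Assume this for some $i$.

By (4), the derivatives at $0$ of $q_i$ up to order $d+1$, and of $T_i$ up to order $d-1$, are polynomials in $(q_i(0),\dot q_i(0))$ over $K_{i-1}$. For $i<n$, equations (3), (15) and (16) then place the data of $\ddot x_i,N_{i+1},V_i,b_{i+1}$ in $K_i$.

The coefficients of $\xi_i$ solve
$$q_i\cdot\xi_i=0,\qquad P_i(h_i-T_i\xi_i+\kappa_i\ddot\xi_i)=s\sigma_i\nu_i .$$
By the bounds on the orders, this is a finite linear system over $K_i$. Its real solution is unique by Lemma 2, so it lies in $K_i$. By (19), so do the coefficients of $y_i$ and $h_{i+1}$. This completes the induction.

It follows that the function $\Psi$ of the $i$-th link is a polynomial over $K_{i-1}$. In stereographic coordinates it is a rational function over $K_{i-1}$, and it is not constant by Lemma 2. One of its partial derivatives is therefore a nonzero rational function. By Lemma 2 again, that function vanishes at $(q_i(0),\dot q_i(0))$. Hence the four coordinates are algebraically dependent over $K_{i-1}$. ∎

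### D. Proof of Proposition 3

Flatness for $n\le2$ and the upper bound follow from Proposition 1 and Section III-C. For the lower bounds, consider a parametrization of the simplified model. We may assume $d<4n$, so that Proposition 2 applies.

Here $x_0,V_0,y_0$ vanish and $b_{n+1}=c$. By (15) and (16), $b_1$ determines $c$ linearly, so the linear map $c\mapsto b_1$ is invertible. This has two consequences. First, Lemma 1 gives $b_i(0)\ne0$ for all $i\le n$. Second, $u\mapsto N_1$ is an affine bijection at each state, so $(X,N_1,\dots,N_1^{(d)})$ are coordinates for the $d$-jets.

*1) The bound $d\ge(n-8)/6$.* Within the open set of Proposition 2, fix the values of $N_1,\dots,N_1^{(d)}$. Let $K$ be the countable field generated by these values and the physical constants. Choose $X$ so that its $4n$ stereographic coordinates are algebraically independent over $K$. This excludes only countably many sets of measure zero. Take $c,s,v,\chi$ from Proposition 2.

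Equation (9) is unchanged if $c$ is divided by a nonvanishing smooth function and $s$ is multiplied by the square of that function. So we may assume that one component of $b_1(t)$ is identically $1$ near $t=0$. Scaling $(\chi,v,s)$ by a constant, we may also assume that the leading coefficient of $s$ is $1$.

Let $K_0$ be generated over $K$ by the entrance data. This requires at most $2(d+1)$ numbers for $b_1$, $3(d+2)$ for $h_1$, and $d$ for $s$. By Lemma 3,
$$4n\le\operatorname{trdeg}(K_n/K)\le(6d+8)+3n .$$
Hence $d\ge(n-8)/6$.

*2) The bound $d\ge1$ for $n\ge3$.* Suppose $d=0$. Define
$$\gamma_1=\mu_2l_1/a,\qquad \gamma_2=\mu_2l_2/\kappa_2 .$$
Within the open set of Proposition 2, fix $q_1,q_2$ such that
$$(q_1\cdot q_2)^2\notin\{0,\ 1,\ (1+\gamma_1)/\gamma_2\}. \tag{20}$$
We show that the conclusion of Proposition 2 cannot hold for an open set of $q_3$.

Since $d=0$, all $y_i,\xi_i$ vanish, and we may take $s=\delta$. By (19), all $h_i$ equal one signal $C\delta+\tilde C\dot\delta$. Equation (18) gives $P_ih_i=\sigma_i\nu_i\delta$. Its $\dot\delta$ terms give $P_1\tilde C=P_2\tilde C=0$, so $\tilde C=0$. Therefore $P_iC=\sigma_i\nu_i$ at $t=0$.

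Put $b=b_2\neq0$. By (15), $b=\sigma_1q_1+a\nu_1$. The conditions for the first three links become
$$C-\frac{b\cdot q_1}{a}\,b\in\mathbb Rq_1,\qquad C+\frac{b\cdot q_2}{\kappa_2}\,b\in\mathbb Rq_2, \tag{21}$$
$$C+\frac{b_3\cdot q_3}{\kappa_3}\,b_3\in\mathbb Rq_3,\qquad b_3=b+\gamma_1P_1b-\gamma_2P_2b\neq0 . \tag{22}$$
Subtracting the two conditions in (21) shows that $b$ lies in one of the planes
$$\Pi_1=\operatorname{span}(q_1,q_2),\qquad \Pi_2=(q_1/a+q_2/\kappa_2)^\perp .$$
On each plane, (21) determines $C$ uniquely as a homogeneous quadratic function of $b$. We check that the cubic $C\times b_3$ is not identically zero on either plane.

On $\Pi_1$, take a unit vector $b\perp q_1$. The first condition in (21) gives $C\in\mathbb Rq_1$. The second gives $P_2C=-(b\cdot q_2)P_2b/\kappa_2$, which is nonzero by (20). Also,
$$b\cdot b_3=1+\gamma_1-\gamma_2(q_1\cdot q_2)^2\neq0 .$$
Thus $b_3\notin\mathbb Rq_1$, and $C\times b_3\neq0$.

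On $\Pi_2$, we have $C=(b\cdot q_1)b/a$. This plane differs from both $\Pi_1$ and $q_1^\perp$, so it contains a vector $b\notin\Pi_1$ with $b\cdot q_1\ne0$. For this vector,
$$b_3=(1+\gamma_1-\gamma_2)b-\gamma_1(b\cdot q_1)q_1+\gamma_2(b\cdot q_2)q_2 .$$
The last two terms sum to a nonzero vector of $\Pi_1$. Thus $b_3\notin\mathbb Rb$, and again $C\times b_3\ne0$.

By homogeneity, we may restrict $b$ to the unit circles of $\Pi_1$ and $\Pi_2$. On these, $C\times b_3$ vanishes at only finitely many points. Condition (22) states that $q_3$ is a critical point on $\mathsf S^2$ of the nonconstant function
$$H_b(q)=C\cdot q+\frac{(b_3\cdot q)^2}{2\kappa_3}.$$
For each $b$ with $b_3\neq0$, its critical set has dimension at most one.

If $C\times b_3\ne0$, the critical set is finite. Indeed, the vector on the left of (22) is then nonzero, so $q_3$ lies on the great circle in $\operatorname{span}(C,b_3)$. On that circle, $H_b$ is a nonconstant trigonometric polynomial.

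The semialgebraic set of pairs $(b,q_3)$ satisfying (21), (22) and $\|b\|=1$ therefore has dimension at most one. Its projection contains no open set of $q_3$, contradicting Proposition 2.

### E. Proof of Proposition 4

Applying Section III-C to each quadrotor, we may take the thrust vectors as inputs. Since there are no closed loops, the link directions of each cable are independent configuration variables, and its length constraints are independent. Thus (2) holds on each cable with smooth multipliers, and (3) holds for $i<n$. Appendix C therefore applies to each cable.

We may assume $d<4n\le\dim X$. Let $K$ be the field generated by the physical constants. In the open set of Proposition 2, choose a jet at which the $4n$ link coordinates of each cable are algebraically independent over $K$.

Since $Fc\neq0$, the vector $V$ is nonzero at $t=0$. Twice its kinetic energy equals the power of the forces $c$ at the velocity $V$. Hence $V$ is nonzero at some quadrotor. On a cable that ends at this quadrotor, (15) and (16) imply $(V_0,b_1)\ne0$. By Lemma 1, $b_i(0)\neq0$ for at least $n-1$ links of that cable.

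As in Appendix D, normalize one component of $(V_0,b_1)$ and the leading coefficient of $s$. The entrance data then require at most

- $6d$ numbers for $\ddot x_0$ and $N_1$,
- $5(d+1)$ numbers for $V_0$ and $b_1$,
- $3d+3(d+2)+d$ numbers for $y_0$, $h_1$ and $s$.

The total is $18d+11$. By Lemma 3,
$$4n\le\operatorname{trdeg}(K_n/K)\le(18d+11)+3(n-1)+4,$$
which gives $d\ge(n-12)/18$.
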